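\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{informal}{Informal statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Sy}{\mathbf{S}}
\newcommand{\Om}{\mathcal{O}_m}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
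\DeclareMathOperator{\avg}{avg}

\title{Similarity Matching Networks in Real Time:\\ Generic Non-Convergence, Rotating Weights, and Slow Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The similarity matching network explains how local Hebbian and anti-Hebbian plasticity can compute a principal subspace. Its convergence theory assumes that the input is held fixed while the neurons settle. We study the same network driven in continuous time by a bounded, stationary, ergodic signal with nonsingular covariance, using learning rates that decay like $1/t$. Suppose that the lagged covariance is not a scalar function of the lag times a fixed matrix. We prove that, for each positive neural time constant and almost every linear mixing of the input, almost surely no solution has weights that converge to a limit of rank two or more. This holds for every ratio of the learning rates.

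We then determine what the network does in two regimes. Here we assume that lateral plasticity is at least as fast as feedforward plasticity and that the neural time constant is below an explicit threshold, and we consider almost every initial condition in an explicit open set. For sufficiently fast neurons and distinct covariance eigenvalues, the averaged dynamics learn approximately the principal subspace and approach a rigid rotation, whose angular velocity we compute to first order when the lagged covariance has a right derivative at zero. For orthogonal mixtures of uncorrelated sources with nonnegative autocorrelations, the averaged dynamics converge. They select sources by an explicit score combining variance and slowness, provided the scores are distinct. The unaveraged network follows both behaviors if its initial learning rate is small enough.
\end{abstract}

\section{Introduction}

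Dimensionality reduction is a basic task in signal processing, machine learning, and sensory neuroscience. Since the work of Oja~\cite{Oja}, a central question has been how a neural circuit can solve it using only the signals available at each synapse. The similarity matching framework~\cite{PHC,PSC} gives a normative answer. It derives, from a low-rank approximation problem, a network with Hebbian feedforward synapses and anti-Hebbian lateral synapses that projects its input onto the principal subspace.

The convergence of this network has been studied in several steps. Pehlevan, Sengupta, and Chklovskii~\cite{PSC} determined the linear stability of its equilibria. Centorrino, Bullo, and Russo~\cite{CBR} formulated neural activity and both kinds of plasticity as one continuous-time system. They analyzed it offline, one time scale at a time, with the slowest level resting on two conjectures. Lipshutz and Lipshutz~\cite{LL} proved convergence of the mean synaptic dynamics from almost every initial condition for instantaneous neurons and equal synaptic rates. In all these works the input stays fixed while the neurons respond to it. The authors of~\cite{CBR} propose extending the guarantees to online, real-time computation.

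We take up this problem for the continuous-time network itself, with an input that keeps moving while the neurons respond. Its behavior differs qualitatively from the offline one. Our contributions are as follows.
\begin{enumerate}
\item We prove that the weights generically cannot converge to a limit of rank two or more (Theorem~\ref{thm:no}). The statement holds for each positive neural time constant, each ratio of synaptic time scales, and almost every linear mixing of any bounded stationary ergodic input with nonsingular covariance that is not space-time separable. Separable inputs are a true exception. Thus no finite separation of time scales restores convergence.
\item For sufficiently fast neurons and distinct covariance eigenvalues, we identify the attractor of the averaged dynamics (Theorem~\ref{thm:rot}). It is a rigid rotation of the output space, close to the principal subspace solution. Output similarities converge even when the tuning of individual neurons keeps changing.
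\item For orthogonal mixtures of uncorrelated sources with nonnegative autocorrelations and distinct scores, we prove convergence of the averaged dynamics without separating the neural and input time scales (Theorem~\ref{thm:slow}). The limit is in general not the principal subspace. On whitened sources with ordered autocorrelations, the network extracts the slowest ones.
\item We transfer (ii) and (iii) to the unaveraged network with a small initial learning rate (Theorem~\ref{thm:transfer}).
\end{enumerate}
Items (ii)--(iv) require the ordering of time scales in Assumption~\ref{as:order}, and they concern almost every initial condition in the open set~\eqref{eq:D}.

Several earlier ideas enter the analysis. Averaging of Hebbian learning in linear recurrent networks with periodic inputs was developed by Galtier and Wainrib~\cite{GW}. Our balance identity~\eqref{eq:balance} extends the decay of $WW^\top-M^2$ found in~\cite{LL} for instantaneous neurons and equal rates. Drift along group orbits is a classical feature of equivariant systems~\cite{Krupa}. Representational drift in similarity matching networks has been derived from synaptic or sampling noise~\cite{Qin,Pash}. In those works the mean dynamics are at rest on the solution manifold, whereas here the mean vector field itself does not vanish. The link between temporal filtering, Hebbian learning, and slow feature analysis~\cite{WS} appears in~\cite{Foldiak,SMW}. A similarity matching network for slow features, with a non-Hebbian feedforward rule, is derived in~\cite{BioSFA}, and a modified rule that avoids waiting for neurons to settle is tested numerically in~\cite{AH}. We leave the original rules unchanged.

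Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:sm} reviews the offline problem. Section~\ref{sec:model} introduces the real-time network and works through an example. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\Sy^m$, $\Sy^m_{\succ0}$, and $\Om$ for the symmetric, positive definite, and orthogonal $m\times m$ matrices. The Euclidean and Frobenius norms are both denoted by $\norm{\cdot}$. We set $\ip{X,Y}=\tr(X^\top Y)$ and $\sym X=(X+X^\top)/2$. Throughout, $1\le m\le n$. The weights $z=(W,M)$ belong to $\cW:=\R^{m\times n}\times\Sy^m_{\succ0}$, on which $\Om$ acts by
\[
U\cdot(W,M):=(UW,\,UMU^\top).
\]
This action is free where $\rank W=m$. There the quotient is a smooth manifold, and smooth equivariant vector fields descend to it.

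We use three standard facts.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{f:inertia} \emph{Inertia theorem}~\cite{OS}. If $H$ is symmetric and $HJ+J^\top H\prec0$, then $J$ has no eigenvalue on the imaginary axis. The number of its eigenvalues with positive real part equals the number of negative eigenvalues of $H$.
\item\label{f:hyp} \emph{Persistence and stable manifolds}~\cite[Ch.~2]{PdM}. Let $p$ be a hyperbolic zero of a smooth vector field, and let $O$ be a small enough ball around $p$. Every smooth field sufficiently $C^1$-close to the given one has exactly one zero in $O$. This zero depends continuously on the field and is hyperbolic with the same unstable dimension. Every forward orbit contained in $O$ lies on its stable manifold and converges to it exponentially.
\item\label{f:an} The zero set of a real-analytic function $g\not\equiv0$ on a connected analytic manifold is covered by countably many smooth hypersurfaces. In charts, these are the sets $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$.
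\end{enumerate}

\section{Similarity Matching}\label{sec:sm}

Given data $X\in\R^{n\times T}$, similarity matching minimizes $\norm{X^\top X-Y^\top Y}^2$ over $Y\in\R^{m\times T}$. Its solutions are the projections of the data onto an $m$-dimensional principal subspace, up to an orthogonal transformation of the output. In~\cite{PSC} the problem is rewritten as
\begin{equation}\label{eq:minmax}
\min_W\max_M\min_Y\ 2\norm{W}^2-\norm{M}^2+\frac2T\ip{MY,Y}-\frac4T\ip{WX,Y}.
\end{equation}
The network of~\cite{CBR} runs the three corresponding gradient flows together:
\begin{equation}\label{eq:offline}
\varepsilon_1\varepsilon_2\dot Y=\frac4T(WX-MY),\qquad
\varepsilon_2\dot M=\frac2TYY^\top-2M,\qquad
\dot W=\frac4TYX^\top-4W.
\end{equation}
Here $Y$ is the neural activity, and $W$ and $M$ are the feedforward and lateral weights. The optimal weights are $U\cdot(\Lambda_mV_m^\top,\Lambda_m)$, $U\in\Om$, where $\Lambda_m$ and $V_m$ contain the $m$ leading eigenvalues and eigenvectors of the covariance matrix. System~\eqref{eq:offline} keeps a separate neural state for each of the $T$ samples. A circuit operating in real time has only one.

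\section{The Similarity Matching Network in Real Time}\label{sec:model}

Replacing the batch in~\eqref{eq:offline} by a signal $x(t)\in\R^n$ gives the \emph{real-time network}
\begin{equation}\label{eq:net}
\delta\dot y=Wx-My,\qquad
\tau\dot M=\eta(t)\,(yy^\top-M),\qquad
\dot W=\eta(t)\,(yx^\top-W),
\end{equation}
with $y(0)=y_0\in\R^m$ and $(W(0),M(0))=z_0\in\cW$. The neural time constant is $\delta>0$, and $\tau>0$ is the ratio of the synaptic time constants. Our $\tau$ equals $2\varepsilon_2$ in~\eqref{eq:offline} and is twice the parameter of the same name in~\cite{PSC,LL}. As in the online experiments of~\cite{PSC,LL}, the learning rate is
\[
\eta(t)=\frac{a}{t+t_0},\qquad a,t_0>0.
\]
We call $s=\int_0^t\eta=a\log(1+t/t_0)$ the \emph{learning time}. The following assumption is in force throughout.

\begin{assumption}[Input]\label{as:input}
The process $(x(t))_{t\in\R}$ is jointly measurable, uniformly bounded, stationary, and ergodic. Its lagged covariance $C(u):=\E[x(t-u)x(t)^\top]$ is continuous, and $C(0)\succ0$.
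\end{assumption}

Solutions of~\eqref{eq:net} exist for all $t\ge0$. Indeed, $M$ stays positive definite by variation of constants, and then $\norm y^2+\norm W^2$ grows at most exponentially.

For frozen weights, the stationary response of the neurons is
\begin{equation}\label{eq:ybar}
\bar y(t;z)=\int_0^\infty \e^{-Mr}Wx(t-\delta r)\,dr.
\end{equation}
Its correlations are
\[
Q(z):=\E[\bar yx^\top]=\int_0^\infty\e^{-Mr}WC(\delta r)\,dr,\qquad P(z):=\E[\bar y\bar y^\top].
\]
With a prime denoting $d/ds$, the \emph{averaged dynamics} are
\begin{equation}\label{eq:avg}
W'=Q-W,\qquad \tau M'=P-M.
\end{equation}
Their vector field $G$ is smooth and $\Om$-equivariant on $\cW$, and we denote their flow by $\Phi_s$. These definitions also make sense for $\delta=0$, where they give the system studied in~\cite{PSC,LL}.

For $\mu>0$, define
\[
\Gamma(\mu):=\int_0^\infty\e^{-\mu r}C(\delta r)\,dr.
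\]
A unit vector $f\in\R^n$ is a \emph{mode with score $\mu$} if $f^\top\Gamma(\mu)=f^\top$. For $\delta=0$, modes and scores are the eigenvectors and eigenvalues of $C(0)$.

\begin{lem}[Balance identity and equilibria]\label{lem:basic}
For all $\delta\ge0$ and $\tau>0$:
\begin{enumerate}
\item $\sym\Gamma(\mu)\succ0$ for every $\mu>0$;
\item $MP+PM=QW^\top+WQ^\top$, and solutions of~\eqref{eq:avg} satisfy
\begin{equation}\label{eq:balance}
(WW^\top-\tau M^2)'=2(M^2-WW^\top);
\end{equation}
\item the equilibria of~\eqref{eq:avg} in $\cW$ are the points $U\cdot(DF^\top,D)$, where $U\in\Om$, $D=\diag(\mu_1,\dots,\mu_m)$, and the columns of $F$ are mutually orthogonal modes with scores $\mu_1,\dots,\mu_m$.
\end{enumerate}
\end{lem}

Part (iii) contains the obstruction. The Hebbian rule requires the filters to be modes, and the anti-Hebbian rule requires them to be orthogonal. For $\delta=0$ these demands are compatible, since all modes are eigenvectors of one symmetric matrix. For $\delta>0$, modes with different scores are eigenvectors of matrices that are in general not proportional.

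\subsection{Illustrating the Obstruction with Two Sources}\label{sec:example}

Let $m=n=2$ and $x=A\xi$ with $A$ invertible. Take $\xi_1,\xi_2$ to be independent $\pm1$ telegraph signals with autocorrelations $\e^{-|u|}$ and $\e^{-2|u|}$. Then
\[
\Gamma(\mu)=A\Gamma_\xi(\mu)A^\top,\qquad \Gamma_\xi(\mu)=\diag\Bigl(\frac1{\mu+\delta},\frac1{\mu+2\delta}\Bigr).
\]
Suppose that $f_1,f_2$ are orthogonal modes. With $\phi_i=A^\top f_i$ and $H=(A^\top A)^{-1}$, we have $H\phi_i=\Gamma_\xi(\mu_i)\phi_i$ and $\phi_1^\top H\phi_2=0$. Hence $\phi_2$ is orthogonal to both $\Gamma_\xi(\mu_1)\phi_1$ and $\Gamma_\xi(\mu_2)\phi_1$. In the plane these two vectors must be parallel, so either $\mu_1=\mu_2$ or $\phi_1$ lies on a coordinate axis. In both cases $H$ is diagonal.

Therefore, unless the columns of $A$ are orthogonal, the averaged dynamics have no equilibrium in $\cW$ for any $\delta>0$ and $\tau>0$.

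\section{Main Results}\label{sec:main}

\begin{informal}[summary of the main results]
For almost every mixing of a nonseparable input, the real-time network has no limit that represents two or more dimensions. If the time scales are suitably ordered and the weights start at a typical point of the set $\cD$ below, then:
\begin{enumerate}
\item with fast neurons and distinct covariance eigenvalues, the network learns nearly the principal subspace and rotates its representation of it;
\item with orthogonally mixed sources that have nonnegative autocorrelations and distinct scores, it learns the sources of highest score.
\end{enumerate}
\end{informal}

The ordering of time scales is the following. It is assumed only where stated.

\begin{assumption}[Ordering of time scales]\label{as:order}
The function $C$ is integrable on $[0,\infty)$, and
\[
0<\tau\le1,\qquad 0<\delta<\delta_\star:=\lmin\Bigl(\sym\int_0^\infty C(u)\,du\Bigr).
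\]
\end{assumption}

For whitened inputs, $\delta_\star$ is the smallest integrated correlation time over all directions. The admissible initial weights form the open set
\begin{equation}\label{eq:D}
\cD:=\{z\in\cW\mid q(z)>0\},\qquad q(z):=\lmin(WW^\top-\tau M^2)+\tau\lmin(M^2).
\end{equation}
This set contains every pair with $W$ of full rank and $M$ a positive multiple of the identity, and every pair with $WW^\top\succeq\tau M^2$. Since $q\le\lmin(WW^\top)$, the matrix $W$ has full rank on $\cD$.

\subsection{Generic Inputs -- Non-Convergence}

The input is \emph{separable} if $C(u)=c(u)C(0)$ for a scalar function $c$ and all $u\ge0$. This forces all linear features of the input to have the same normalized autocorrelation.

\begin{thm}[Generic non-convergence]\label{thm:no}
Let $2\le m\le n$ and $\delta>0$, and suppose that $x$ is not separable. For Lebesgue-almost every invertible $A\in\R^{n\times n}$, the network with input $Ax$ has the following properties for every $\tau>0$.
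\begin{enumerate}
\item The averaged dynamics~\eqref{eq:avg} have no equilibrium in $\cW$.
\item Almost surely, for all $a,t_0>0$ and all initial conditions, the weights of~\eqref{eq:net} do not converge to any $(W_\infty,M_\infty)$ with $\rank M_\infty\ge2$.
\item Suppose that Assumption~\ref{as:order} holds for $Ax$. Almost surely, for every $a>0$, $y_0\in\R^m$, $z_0\in\cD$, and all sufficiently large $t_0$, the weights of~\eqref{eq:net} stay in a compact subset of $\cW$ and do not converge.
\end{enumerate}
If instead $x$ is separable, then~\eqref{eq:avg} has an equilibrium in $\cW$ for every invertible $A$ such that Assumption~\ref{as:order} holds for $Ax$.
\end{thm}

Here and in Theorem~\ref{thm:transfer}, the required size of $t_0$ may depend on the sample path, the parameters, and the initial condition. Some restriction on the limit in (ii) is necessary, because $W(0)=0$ and $y_0=0$ give a solution that tends to zero.

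\subsection{Fast Neurons -- Rotating Weights}

\begin{definition}[Rotating wave]\label{def:wave}
A \emph{rotating wave} is a pair $(z^\star,\Omega)$, with $z^\star=(W^\star,M^\star)\in\cD$ and $\Omega^\top=-\Omega$, such that $\Phi_s(z^\star)=\e^{\Omega s}\cdot z^\star$. It \emph{attracts almost all of $\cD$} if there is an open set $\cB\subseteq\cD$ of full Lebesgue measure in $\cD$ such that:
\begin{enumerate}
\item the set $\Om\cdot z^\star$ lies in $\cB$ and attracts compact subsets of $\cB$ uniformly;
\item for each $z\in\cB$ there is $U\in\Om$ such that $\Phi_s(z)-U\e^{\Omega s}\cdot z^\star\to0$ exponentially.
\end{enumerate}
\end{definition}

A rotating wave is an equilibrium exactly when $\Omega=0$.

\begin{thm}[Attraction to a rotation]\label{thm:rot}
Suppose that $C$ is integrable, $\delta_\star>0$, and $0<\tau\le1$. Suppose that $C(0)$ has eigenvalues $\lambda_1>\dots>\lambda_n$, with unit eigenvectors $v_1,\dots,v_n$. There is $\delta_0>0$ such that, for $0<\delta<\delta_0$, the averaged dynamics have a rotating wave $(z^\star,\Omega)$ that attracts almost all of $\cD$. As $\delta\to0$:
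\begin{enumerate}
\item $z^\star\to(\Lambda_mV_m^\top,\Lambda_m)$, where $\Lambda_m=\diag(\lambda_1,\dots,\lambda_m)$ and $V_m=(v_1,\dots,v_m)$;
\item if $C$ has a right derivative $B$ at $0$ and $B_{ij}:=v_i^\top Bv_j$, then for $i,j\le m$,
\begin{equation}\label{eq:Omega}
\Omega_{ij}=\frac{2\delta\,(\lambda_jB_{ij}-\lambda_iB_{ji})}{(\lambda_i+\lambda_j)\bigl(2\lambda_i\lambda_j+(1-\tau)(\lambda_i-\lambda_j)^2\bigr)}+o(\delta).
\end{equation}
\end{enumerate}
\end{thm}

The number $\delta_0$ does not depend on the initial condition. For a mean-square differentiable input, $B$ is skew-symmetric and $B_{ij}=\frac12\E[x_i\dot x_j-x_j\dot x_i]$ in principal coordinates. The representation then turns in proportion to the rate at which the input sweeps out signed area in each principal plane.

Rotation also occurs for time-reversible inputs. In Section~\ref{sec:example}, take $x_1=\sqrt2(\xi_1+\xi_2)$ and $x_2=(\xi_1-\xi_2)/\sqrt2$. Then $\lambda_1=4$, $\lambda_2=1$, and $B_{12}=B_{21}=1$, so
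\[
\Omega_{12}=-\frac{6\delta}{5(17-9\tau)}+o(\delta).
\]
The leading coefficient does not vanish as $\tau\to0$, the limit considered in~\cite{CBR}.

\subsection{Orthogonal Sources -- Slow Features}

The input is \emph{decoupled} if $C(u)=\sum_{j=1}^nc_j(u)v_jv_j^\top$ for an orthonormal basis $(v_j)$ and functions $c_j\ge0$. Whitening an invertible mixture of sources that are uncorrelated at all lags, and have nonnegative autocorrelations, produces such an input. Under Assumption~\ref{as:order}, the function
\[
\gamma_j(\mu):=\int_0^\infty\e^{-\mu r}c_j(\delta r)\,dr
\]
decreases strictly from a value above $1$ to $0$. Thus $v_j$ is a mode, and its score $\mu_j$ is the unique root of $\gamma_j(\mu)=1$.

\begin{thm}[Selection by score]\label{thm:slow}
Let the input be decoupled, let Assumption~\ref{as:order} hold, and suppose that the scores are distinct. Label them so that $\mu_1>\dots>\mu_n$, and set $D_m=\diag(\mu_1,\dots,\mu_m)$ and $V_m=(v_1,\dots,v_m)$.
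\begin{enumerate}
\item The equilibrium $(D_mV_m^\top,D_m)$, viewed as a rotating wave with $\Omega=0$, attracts almost all of $\cD$.
\item For all $A$ close enough to $I_n$, the averaged dynamics with input $Ax$ have a rotating wave $(z^\star,\Omega)$ that attracts almost all of $\cD$, and $z^\star\to(D_mV_m^\top,D_m)$ as $A\to I_n$. If $m\ge2$ and $x$ is not separable, then $\Omega\ne0$ for almost every such $A$.
\end{enumerate}
\end{thm}

For $c_j(u)=\lambda_j\e^{-\alpha_ju}$, the scores are exactly
\[
\mu_j=\lambda_j-\delta\alpha_j,
\]
so the neural time constant sets a trade-off between variance and slowness. If the sources have unit variance and pairwise different autocorrelations with $c_1\ge\dots\ge c_n$ pointwise, the network selects the $m$ slowest for every $\delta\in(0,\delta_\star)$. By (ii), this selection is robust to imperfect whitening, although convergence of the weights is not.

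The threshold $\delta_\star$ cannot be raised in general. Since $(Wv_j)'=(\gamma_j(M)-I_m)Wv_j$, we have $Wv_j\to0$ whenever $\delta>\int_0^\infty c_j$. For $m=n$, every solution then loses rank in the limit.

\subsection{The Unaveraged Network}

We write $z(s)$ for the weights of~\eqref{eq:net} at learning time $s$.

\begin{thm}[Transfer to real time]\label{thm:transfer}
Let $(z^\star,\Omega)$ be a rotating wave given by Theorem~\ref{thm:rot} or~\ref{thm:slow}, with $\cB$ as in Definition~\ref{def:wave}. Almost surely, for every $a>0$, $y_0\in\R^m$, $z_0\in\cB$, and all sufficiently large $t_0$, there are $U(s)\in\Om$ such that
\[
\lim_{s\to\infty}\ \sup_{0\le r\le L}\norm{z(s+r)-U(s)\e^{\Omega r}\cdot z^\star}=0\qquad\text{for every }L>0.
\]
In particular, every continuous $\Om$-invariant function of the weights converges. If $\Omega\ne0$, then $W$ does not converge.
\end{thm}

By~\eqref{eq:ybar}, the similarities $\bar y(t_1;z)^\top\bar y(t_2;z)$ depend on the weights only through the invariant matrices $W^\top\e^{-Mr}W$. The similarity structure of the responses to any fixed bounded test signal therefore converges, even while the responses themselves rotate.

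\section{Conclusion}\label{sec:concl}

Convergence of the weights does not extend from the offline similarity matching network to its real-time counterpart. For almost every mixing of a nonseparable input, the Hebbian and anti-Hebbian rules have no common rest point of rank two or more. In the regimes of Theorems~\ref{thm:rot} and~\ref{thm:slow}, the output similarities still converge. The lag of the neurons both favors slow features and produces a systematic drift of the representation.

Two questions remain open. We do not identify the attractor when $\delta$ is not small and the input is far from decoupled. We also do not know whether the attraction results extend from $\cD$ to almost all of $\cW$.

\appendix

\section{Properties of the Averaged Dynamics}

In both appendices, $S:=WW^\top$ and $N:=M^2$.

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
For $v\ne0$, let $\nu$ be the spectral measure of $v^\top x$. Its total mass is $v^\top C(0)v>0$, so
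\[
v^\top\Gamma(\mu)v=\int\frac{\mu}{\mu^2+\delta^2\omega^2}\,d\nu(\omega)>0.
\]
This proves (i). For frozen weights,
\begin{equation}\label{eq:yy}
\delta\frac{d}{dt}(\bar y\bar y^\top)=\bar yx^\top W^\top+Wx\bar y^\top-M\bar y\bar y^\top-\bar y\bar y^\top M,
\end{equation}
where the left side is read as zero if $\delta=0$. Integrating over $[0,1]$ and taking expectations gives the first identity in (ii), by stationarity. Consequently,
\begin{equation}\label{eq:SN}
S'=QW^\top+WQ^\top-2S,\qquad \tau N'=QW^\top+WQ^\top-2N,
\end{equation}
and subtraction gives~\eqref{eq:balance}.

For (iii), an equilibrium is defined by $Q=W$ and $P=M$. The map $X\mapsto MX+XM$ is invertible, so by (ii) these conditions are equivalent to $Q=W$ and $S=N$. By equivariance, assume $M=D$ is diagonal. Then $S=N$ says that $F=W^\top D^{-1}$ has orthonormal columns $f_i$. The $i$th row of $Q=W$ says that $f_i^\top\Gamma(\mu_i)=f_i^\top$.
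\end{proof}

\subsection{A Compact Absorbing Set}

Let $\sigma(\mu):=\lmin(\sym\Gamma(\mu))>0$.

\begin{lem}\label{lem:absorb}
Let $\delta\ge0$ and $0<\tau\le1$. Suppose that $C(0)\preceq\ell I_n$ and that $\sigma\ge1+\kappa$ on $(0,\mu_0]$, where $\kappa,\mu_0>0$. Then solutions of~\eqref{eq:avg} exist for all $s\ge0$, and $\cD$ is forward invariant. There is a compact $\Om$-invariant set $\cK\subset\cD$, depending only on $m,n,\tau,\ell,\kappa,\mu_0$, such that every compact $\cC\subset\cD$ satisfies $\Phi_s(\cC)\subseteq\cK$ for all large $s$.
\end{lem}

The hypotheses hold under Assumption~\ref{as:order}, since then $\sigma(0^+)=\delta_\star/\delta>1$.

\begin{proof}
Since $P\succeq0$, we have $M(s)\succeq\e^{-s/\tau}M(0)$. Identity~\eqref{eq:balance} reads
\begin{equation}\label{eq:bal2}
(S-\tau N)'=-2(S-\tau N)+2(1-\tau)N.
\end{equation}
Thus $S-\tau N\succeq-\tau\e^{-2s}N(0)$. With $k_0=\tau\norm{M(0)}^2$, it follows that
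\begin{equation}\label{eq:k0}
\tau\norm M^2\le\norm W^2+k_0\e^{-2s},\qquad \lmin(S-\tau N)\ge-k_0\e^{-2s}.
\end{equation}

\emph{Upper bound.} The Cauchy--Schwarz inequality, applied to each row of $Q$, gives $\norm Q^2\le\ell\tr P$. Hence
\[
(\norm W^2)'\le\norm Q^2-\norm W^2\le\ell(\tau\tr M'+\tr M)-\norm W^2.
\]
By~\eqref{eq:k0},
\[
\ell\tr M\le\frac\tau2\norm M^2+\frac{m\ell^2}{2\tau}\le\frac12\norm W^2+k_1(s),\qquad k_1(s):=\frac{k_0}2\e^{-2s}+\frac{m\ell^2}{2\tau}.
\]
So $h:=\norm W^2-\ell\tau\tr M$ satisfies $h'\le-h/2+k_1$ and $\norm W^2\le2(h+k_1)$. Therefore $W$ and $M$ are bounded and the solution is global. Their norms are eventually at most a constant $b$ depending only on $m,\ell,\tau$.

\emph{Lower bound.} Let $\alpha=\lmin(S-\tau N)$ and $\beta=\lmin(N)$, so that $q=\alpha+\tau\beta$. Both functions are locally Lipschitz in $s$. Wherever the smallest eigenvalue of a $C^1$ symmetric matrix $X(s)$ is differentiable, its derivative is $v^\top X'v$ for any corresponding unit eigenvector $v$. Thus~\eqref{eq:bal2} gives
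\[
\alpha'\ge-2\alpha+2(1-\tau)\beta\quad\text{a.e.}
\]
If $v$ is a unit vector with $Nv=\beta v$, then $v^\top Q=v^\top W\Gamma(\sqrt\beta)$ and $\norm{W^\top v}^2\ge q$. So~\eqref{eq:SN} gives the first inequality below, and adding the bound on $\alpha'$ gives the second:
\begin{equation}\label{eq:q}
\tau\beta'\ge2\sigma(\sqrt\beta)\,q-2\beta,\qquad q'\ge2\bigl(\sigma(\sqrt\beta)-1\bigr)q\quad\text{a.e.}
\end{equation}
In particular, $q(0)>0$ implies $q(s)\ge q(0)\e^{-2s}$, which proves the invariance of $\cD$.

Put $q_0=\tau\mu_0^2/2$ and wait until $k_0\e^{-2s}\le q_0$. From then on, $q\le q_0$ implies $\tau\beta=q-\alpha\le\tau\mu_0^2$, and hence $q'\ge2\kappa q$. So eventually $q\ge q_0$ forever. After that, $\beta\le q_0/2$ implies $\tau\beta'\ge q_0$ by~\eqref{eq:q}. So eventually $\beta\ge q_0/2$ forever. All waiting times are uniform over compact subsets of $\cD$. We can therefore take
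\[
\cK=\{z\in\cW\mid \norm W\le b,\ \norm M\le b,\ q\ge q_0,\ \lmin(N)\ge q_0/2\}.\qedhere
\]
\end{proof}

\subsection{Tracking the Averaged Dynamics}

By the ergodic theorem and Fubini's theorem, almost every sample path satisfies
\begin{equation}\label{eq:erg}
\frac1T\int_0^Tx(t-u)x(t)^\top dt\to C(u)\quad\text{for almost every }u\ge0.
\end{equation}
All our almost sure statements hold on this event. The next lemma is a pathwise version of the ODE method of stochastic approximation; compare~\cite{Benaim}.

\begin{lem}\label{lem:track}
Assume~\eqref{eq:erg} and $\delta>0$. Let $\cB\subseteq\cW$ be an open set from which solutions of~\eqref{eq:avg} exist for all $s\geq0$. Let $\cA\subset\cB$ be compact and attract compact subsets of $\cB$ uniformly. For every $a>0$, $y_0\in\R^m$, $z_0\in\cB$, and all large $t_0$, the weights of~\eqref{eq:net} stay in a compact subset of $\cW$, and as $s\to\infty$,
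\[
\dist(z(s),\cA)\to0,\qquad \sup_{0\le r\le L}\norm{z(s+r)-\Phi_r(z(s))}\to0\quad\text{for every }L>0.
\]
\end{lem}

\begin{proof}
Choose $\rho>0$ and a compact set $\cC\subset\cB$ containing $z_0$ and the closed $\rho$-neighborhood of $\cA$. Define the compact convex sets
\[
\cW_b=\{z\mid\norm W\le b,\ b^{-1}I_m\preceq M\preceq bI_m\}.
\]
Fix $b$ such that $\Phi_s(\cC)\subseteq\cW_{b/2}$ for all $s\ge0$. As long as the weights have remained in $\cW_b$, we have $\norm y\le\max\{\norm{y_0},b^2\sup\norm x\}$.

\emph{Step 1: one window.} Let $[t_1,t_2]$ span a learning time of at most $L$, and suppose that the weights lie in $\cW_b$ up to time $t_2$. Put $T=t_0+t_1$ and $\theta=\e^{L/a}$. Then $[t_1,t_2]\subseteq[0,\theta T]$. Write the synaptic equations as $\dot z=\eta\,\mathcal H(z,y,x)$. We claim that
\begin{equation}\label{eq:window}
\int_{t_1}^{t_2}\eta\,\bigl(\mathcal H(z,y,x)-G(z)\bigr)\,dt\to0\quad\text{as }T\to\infty,
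\end{equation}
uniformly over all such windows and solutions.

On the window, $\dot z=O(1/T)$. The difference $d=y-\bar y(t;z)$, evaluated at the current weights, obeys $\delta\dot d=-Md+O(1/T)$. Replacing $y$ by $\bar y$ therefore changes the integral by $O(1/T)$. Next, split the window into $k$ equal intervals and freeze $z$ and $\eta$ on each. This changes the integral by $O(1/k)$.

Define
\[
\zeta(T,u)=\frac1T\sup_{0\le t\le\theta T}\Bigl\|\int_0^t\bigl(x(t'-u)x(t')^\top-C(u)\bigr)dt'\Bigr\|.
\]
This function is bounded, and by~\eqref{eq:erg} it tends to zero for almost every $u$. For any interval $I\subseteq[0,\theta T]$ and any frozen $z\in\cW_b$, dominated convergence gives
\[
\Bigl\|\int_I(\bar yx^\top-Q)\,dt\Bigr\|\le2bT\int_0^\infty\e^{-r/b}\zeta(T,\delta r)\,dr=o(T).
\]
Integrate~\eqref{eq:yy} over $I$, use Lemma~\ref{lem:basic}(ii), and invert $X\mapsto MX+XM$. Since $\bar y$ is bounded, this gives $\int_I(\bar y\bar y^\top-P)\,dt=o(T)$, also uniformly. As $\eta\le a/T$, the integral in~\eqref{eq:window} is $O(1/T)+O(1/k)+k\,o(1)$. Letting $T\to\infty$ and then $k\to\infty$ proves the claim.

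Suppose now that $z(s)\in\cC$ at the start of the window. By~\eqref{eq:window} and Gr\"onwall's inequality, $z(s+r)-\Phi_r(z(s))$ is uniformly $o(1)$ as $T\to\infty$, for $r\le L$ and up to the first exit from $\cW_b$. Since $\Phi_r(z(s))\in\cW_{b/2}$, no exit occurs when $T$ is large.

\emph{Step 2: iteration.} For $\epsilon>0$, choose $L_\epsilon>0$ such that $\Phi_r(\cC)$ is within $\epsilon/2$ of $\cA$ for all $r\ge L_\epsilon$. If $t_0$ is large, Step 1 and induction show that $z(jL_\rho)\in\cC$ for all integers $j\ge0$, and that $z$ never leaves $\cW_b$. Every large $s$ has the form $jL_\rho+r$ with $L_\epsilon\le r\le L_\epsilon+L_\rho$. Step 1 with $L=L_\epsilon+L_\rho$ then gives $\limsup\dist(z(s),\cA)\le\epsilon/2$. Hence the distance tends to zero. In particular $z(s)\in\cC$ for all large $s$, and Step 1 gives the last assertion.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:main}}

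\subsection{Proof of Theorem~\ref{thm:no}}

We first show that orthogonal modes are exceptional, and then that convergence requires them.

\begin{lem}\label{lem:generic}
Let $n\ge2$ and $\delta>0$, and suppose that $x$ is not separable. For almost every invertible $A$, the input $Ax$ has no pair of orthogonal modes.
\end{lem}

\begin{proof}
Let $\Gamma$ refer to $x$, so that the corresponding function for $Ax$ is $A\Gamma A^\top$. Suppose that $f_1,f_2$ are orthogonal modes of $Ax$ with scores $\mu_1,\mu_2$. Put $H=(A^\top A)^{-1}$ and $\phi_i=A^\top f_i/\norm{A^\top f_i}$. Then
\begin{equation}\label{eq:H}
H\phi_i=\Gamma(\mu_i)^\top\phi_i\quad(i=1,2),
\end{equation}
and $\phi_1^\top H\phi_2=0$. Evaluating this product with each of the two equations~\eqref{eq:H} gives
\begin{equation}\label{eq:perp}
\phi_2\perp p_1:=\Gamma(\mu_1)^\top\phi_1,\qquad \phi_2\perp p_2:=\Gamma(\mu_2)\phi_1.
\end{equation}
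These conditions do not involve $H$. By Lemma~\ref{lem:basic}(i), $\phi_1^\top p_1>0$. Hence $p_1\ne0$, and every unit vector $\phi_2\perp p_1$ is linearly independent of $\phi_1$.

\emph{Step 1: $p_1$ and $p_2$ are generically independent.} The function $g=\norm{p_1}^2\norm{p_2}^2-(p_1^\top p_2)^2$ is analytic in $(\mu_1,\mu_2,\phi_1)$. Its domain is the product of $(0,\infty)^2$ and the unit sphere, a connected manifold of dimension $n+1$. Suppose that $g\equiv0$. Then every nonzero vector is an eigenvector of $\Gamma(\mu)^{-1}\Gamma(1)^\top$, so this matrix is scalar for each $\mu$. Hence all $\Gamma(\mu)$ lie in a single one-dimensional space of matrices. Since $\delta>0$ and $C$ is continuous, uniqueness of the Laplace transform puts every $C(u)$, $u\ge0$, in the same space. That space is spanned by $C(0)$, which contradicts nonseparability. Thus $g\not\equiv0$.

\emph{Step 2: counting the solutions of~\eqref{eq:perp}.} Where $g\ne0$, the vector $\phi_2$ ranges over a smoothly varying sphere of dimension $n-3$, which is empty if $n=2$. By~\ref{f:an}, the set $\{g=0\}$ is covered by countably many manifolds of dimension $n$. Over each of them, $\phi_2\perp p_1$ ranges over a smoothly varying sphere of dimension $n-2$. In both cases the total dimension is $2n-2$. So the tuples $(\mu_1,\mu_2,\phi_1,\phi_2)$ satisfying~\eqref{eq:perp} are covered by countably many manifolds of dimension $2n-2$, on which $\phi_1,\phi_2$ are independent.

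\emph{Step 3: counting the matrices $H$.} Let $d=n(n+1)/2$. The kernel of the linear map $H\mapsto(H\phi_1,H\phi_2)$ on $\Sy^n$ consists of the symmetric forms on $\{\phi_1,\phi_2\}^\perp$. It has constant dimension $(n-1)(n-2)/2=d-2n+1$. Hence the kernel and the pseudoinverse of this map vary smoothly on each manifold from Step 2. Every solution of~\eqref{eq:H} is the pseudoinverse solution plus an element of the kernel. The possible $H$ are therefore covered by countably many smooth images of manifolds of dimension
\[
(2n-2)+(d-2n+1)=d-1.
\]
They form a null subset of $\Sy^n$. The map $A\mapsto(A^\top A)^{-1}$ is a submersion, so the preimage of this set is null.
\end{proof}

\begin{lem}\label{lem:limit}
Assume~\eqref{eq:erg}. If the weights of a solution of~\eqref{eq:net} converge to $(W_\infty,M_\infty)$, then the input has $\rank M_\infty$ mutually orthogonal modes.
\end{lem}

\begin{proof}
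Write $\avg(g)=\lim_{T\to\infty}T^{-1}\int_0^Tg\,dt$. We have $yx^\top=W+(t+t_0)\dot W/a$, and
\[
\int_0^T(t+t_0)\dot W\,dt=(T+t_0)W(T)-t_0W(0)-\int_0^TW\,dt=o(T).
\]
Thus $\avg(yx^\top)=W_\infty$. In the same way, $\avg(yy^\top)=M_\infty$.

Let $e_i$ be orthonormal eigenvectors of $M_\infty$ with eigenvalues $\mu_i>0$. Put $w_i=W_\infty^\top e_i$ and $y_i=e_i^\top y$. Then
\[
\delta\dot y_i=w_i^\top x-\mu_iy_i+d_i,\qquad d_i=e_i^\top(W-W_\infty)x-e_i^\top(M-M_\infty)y.
\]
Since $\avg(\norm y^2)<\infty$, we have $\avg(d_i^2)=0$. The bounded function
\[
\bar y_i(t)=\int_0^\infty\e^{-\mu_ir}w_i^\top x(t-\delta r)\,dr
\]
solves the same equation without $d_i$. Young's convolution inequality gives $\avg((y_i-\bar y_i)^2)=0$. Hence $\avg(\bar y_ix^\top)=w_i^\top$ and $\avg(\bar y_i\bar y_j)=e_i^\top M_\infty e_j$.

By~\eqref{eq:erg} and dominated convergence, we also have $\avg(\bar y_ix^\top)=w_i^\top\Gamma(\mu_i)$. Therefore $w_i^\top\Gamma(\mu_i)=w_i^\top$. Finally, the derivative of the bounded function $\delta\bar y_i\bar y_j$ has average zero, so
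\[
2w_i^\top w_j=(\mu_i+\mu_j)\,e_i^\top M_\infty e_j.
\]
The vectors $w_i/\mu_i$ are thus orthonormal modes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Take $A$ as in Lemma~\ref{lem:generic}. Part (i) follows from Lemma~\ref{lem:basic}(iii), and part (ii) from Lemma~\ref{lem:limit}. For (iii), apply Lemma~\ref{lem:track} with $\cB=\cD$ and with $\cA=\cK$ from Lemma~\ref{lem:absorb}. The weights stay in a compact subset of $\cW$, so any limit would have $\rank M_\infty=m\ge2$, contrary to (ii).

If $x$ is separable, the function $\Gamma$ for $Ax$ is $\gamma(\mu)AC(0)A^\top$, where $\gamma$ is scalar, continuous, and tends to zero at infinity. Assumption~\ref{as:order} gives $\gamma(0^+)\lambda>1$ for each eigenvalue $\lambda$ of $AC(0)A^\top$. Every unit eigenvector is therefore a mode, and Lemma~\ref{lem:basic}(iii) supplies an equilibrium.
\end{proof}

\subsection{A Lyapunov Function and Its Perturbations}

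We call~\eqref{eq:avg} a \emph{reference system} in either of two cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the hypotheses of Theorem~\ref{thm:slow} hold;
\item $\delta=0$, $0<\tau\le1$, and $C(0)$ has eigenvalues $\lambda_1>\dots>\lambda_n$. Here we set $\gamma_j(\mu)=\lambda_j/\mu$ and $\mu_j=\lambda_j$.
\end{enumerate}
We use $(v_j)$ as the basis of the input space. In both cases the columns of $W$ satisfy $w_j'=(\gamma_j(M)-I_m)w_j$. For each $J\subseteq\{1,\dots,n\}$ with $|J|=m$, let $z_J$ be the equilibrium $(DF^\top,D)$ formed from the modes $v_j$, $j\in J$, in increasing order of $j$. These points belong to $\cD$. Write $z^0$ for $z_{\{1,\dots,m\}}$.

\begin{lem}\label{lem:lyap}
Consider a reference system and a compact $\Om$-invariant set $\cK_1\subset\cD$ that contains every $z_J$ in its interior. There are a smooth invariant function $\Psi$ on $\cD$ and a constant $c>0$ such that $\Psi'\le-c\norm{\nabla\Psi}^2$ on $\cK_1$. The critical points of $\Psi$ on $\cD/\Om$ are the classes of the $z_J$. They are hyperbolic zeros of the quotient vector field, and the class of $z^0$ is the only sink among them.
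\end{lem}

\begin{proof}
Set
\[
Z=\diag(\mu_1^2,\dots,\mu_n^2),\qquad R=WZ-NW,\qquad E=N-S.
\]
Since $\gamma_j$ is analytic with negative derivative and $\gamma_j(\mu_j)=1$, the function
\[
g_j(\mu)=\frac{\gamma_j(\mu)-1}{\mu_j^2-\mu^2}
\]
extends to a continuous positive function on $(0,\infty)$. The $j$th column of $W'$ is $g_j(M)$ times the $j$th column of $R$. On $\cK_1$ we therefore have $\ip{R,W'}\ge k_1\norm R^2$ and $\norm{W'}\le k_2\norm R$, with positive constants $k_1,k_2$.

Let $\Psi_0(W)=\frac14\norm{W^\top W-Z}^2$. Its gradient is $SW-WZ=-R-EW$. Together with~\eqref{eq:balance}, this gives
\[
\Psi_0'=-\ip{R,W'}-\tfrac12\ip{E,S'},\qquad \tau E'=(1-\tau)S'-2E.
\]
Define $\Psi=\Psi_0+\chi\norm E^2$ with $\chi>0$. If $\tau<1$, choose $\chi=\tau/(4(1-\tau))$. The terms containing $S'$ cancel, and
\[
\Psi'=-\ip{R,W'}-\frac{\norm E^2}{1-\tau}.
\]
If $\tau=1$, then $\Psi'\le-k_1\norm R^2+k_3\norm E\norm R-4\chi\norm E^2$ on $\cK_1$ for a constant $k_3$, and we choose $\chi$ large. In both cases $-\Psi'$ dominates a positive multiple of $\norm R^2+\norm E^2$ on $\cK_1$.

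The map $(W,M)\mapsto(W,E)$ is a smooth change of coordinates. In these coordinates $\nabla\Psi=(-R-EW,\,2\chi E)$, which proves the claimed inequality.

At a critical point, $E=0$ and $Sw_j=\mu_j^2w_j$ for all $j$. The nonzero columns are eigenvectors of $S$ with distinct eigenvalues, so they are orthogonal. There are exactly $m$ of them because $\rank W=m$. Then $Sw_j=\norm{w_j}^2w_j$, so each nonzero column has norm $\mu_j$. Thus the critical points are exactly the orbits $\Om\cdot z_J$.

At $z_J$, order the columns so that $W=[D\ \ 0]$, and label the rows by $J$. The second-order term of $\Psi_0$ in the direction $\Delta=[\Delta_1\ \ \Delta_2]$ is
\[
\frac14\norm{D\Delta_1+\Delta_1^\top D}^2+\frac12\sum_{i\in J,\ k\notin J}(\mu_i^2-\mu_k^2)\Delta_{ik}^2.
\]
The kernel of this Hessian is $\{\Theta W\mid\Theta^\top=-\Theta\}$, the tangent space to the orbit. Hence the Hessian $H_J$ of $\Psi$ on the quotient is nonsingular. It is positive definite exactly when $J=\{1,\dots,m\}$. Let $L_J$ be the Jacobian of the quotient field at this point. Expanding $\Psi'\le-c\norm{\nabla\Psi}^2$ to second order gives $H_JL_J+L_J^\top H_J\prec0$. The remaining assertions follow from~\ref{f:inertia}.
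\end{proof}

The next proof uses the standard stability of gradient-like dynamics under perturbation; see~\cite{CL} for a general form.

\begin{lem}\label{lem:persist}
Let $G_0$ be the field of a reference system. Let $G_k$ be fields of the form~\eqref{eq:avg}, with the same $\tau$, that converge to $G_0$ in $C^1$ on compact sets. Suppose that all these fields satisfy the hypotheses of Lemma~\ref{lem:absorb} with common constants. For all large $k$, the field $G_k$ has a rotating wave $(z_k^\star,\Omega_k)$ that attracts almost all of $\cD$. It can be chosen with $M_k^\star$ diagonal and
\[
\norm{z_k^\star-z^0}+\norm{\Omega_k}=O(\epsilon_k),
\]
where $\epsilon_k$ is the supremum of $\norm{G_k-G_0}$ on a fixed compact neighborhood of $z^0$.
\end{lem}

\begin{proof}
Let $\cK$ be the common absorbing set. It contains the equilibria $z_J$. Apply Lemma~\ref{lem:lyap} on a compact invariant neighborhood of $\cK$ in $\cD$, and pass to the quotient.

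\emph{Step 1: every quotient orbit converges.} Around the finitely many critical points $p$ of $\Psi$, choose disjoint closed coordinate balls $O_p$ as in~\ref{f:hyp}, inside that neighborhood. Consider the shell between $\partial O_p$ and the concentric ball of half the radius. For large $k$, the speed on these shells is uniformly bounded, and $\Psi$ decreases there at a uniformly positive rate. Each crossing of a shell therefore lowers $\Psi$ by at least some $\vartheta>0$ independent of $k$.

Choose closed balls $B_p$ around $p$, inside the half-radius balls, on which $|\Psi-\Psi(p)|<\vartheta/3$. For still larger $k$, the function $\Psi$ decreases at a uniformly positive rate on the image of $\cK$ outside the interiors of the $B_p$. So every orbit visits $\bigcup_pB_p$ at arbitrarily large times.

Suppose that an orbit, after its final entry into the image of $\cK$, visits $B_p$ and later leaves $O_p$. Let $B_{\tilde p}$ be the first small ball that it visits after leaving. Between its last departure from $B_p$ and this visit, $\Psi$ decreases and the orbit crosses a shell. Hence $\Psi(\tilde p)<\Psi(p)-\vartheta/3$. There are finitely many critical values, so this can be repeated only finitely often. The orbit thus stays in one $O_p$ from some time on. By~\ref{f:hyp}, it converges exponentially to the zero of the perturbed field in $O_p$.

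\emph{Step 2: almost every orbit reaches the sink.} All these zeros except the one near the class of $z^0$ have local stable manifolds of positive codimension. The set attracted to them is a countable union of preimages of these manifolds under integer-time maps. Those maps are local diffeomorphisms, so the set is null. Its preimage under the submersion $\cD\to\cD/\Om$ is also null. The basin of the sink is open, and its compact subsets are attracted uniformly. Let $\cB$ be the preimage of this basin in $\cD$.

\emph{Step 3: lifting the sink.} The lateral matrix of $z^0$ is diagonal with distinct entries. Hence the set $\Sigma$ of points near $z^0$ with diagonal $M$ is transverse to the orbits and of complementary dimension. It gives a chart of the quotient. On $\Sigma$ there is a unique decomposition
\[
G_k(z)=\bar G_k(z)+\bigl(\Theta_k(z)W,\ \Theta_k(z)M-M\Theta_k(z)\bigr),
\]
with $\bar G_k$ tangent to $\Sigma$ and $\Theta_k$ skew-symmetric. Both terms are linear in $G_k(z)$, with coefficients smooth in $z$. Let $z_k^\star$ be the sink of $\bar G_k$, and put $\Omega_k=\Theta_k(z_k^\star)$. The Jacobian of $\bar G_0$ at $z^0$ is invertible and $G_0(z^0)=0$. This gives the stated $O(\epsilon_k)$ bound.

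By equivariance, a solution starting in $\cB$ eventually has the form $U(s)\cdot p(s)$, where $p(s)\in\Sigma$, $p'=\bar G_k(p)$, and $U'=U\Theta_k(p)$. In particular, $(z_k^\star,\Omega_k)$ is a rotating wave. Since $p(s)\to z_k^\star$ exponentially, the derivative
\[
(U\e^{-\Omega_ks})'=U\bigl(\Theta_k(p)-\Omega_k\bigr)\e^{-\Omega_ks}
\]
is exponentially small. Thus $U(s)\e^{-\Omega_ks}$ converges exponentially to an orthogonal matrix, as Definition~\ref{def:wave} requires.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rot}}

\begin{proof}
Let $G_\delta$ be the averaged field. By dominated convergence, $Q$ and its first derivatives converge on compact sets as $\delta\to0$. By Lemma~\ref{lem:basic}(ii), so do $P$ and its first derivatives. Hence $G_\delta\to G_0$ in $C^1$ on compact sets, and $G_0$ is a reference system of type (b).

We next check that the constants in Lemma~\ref{lem:absorb} are uniform. The function
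\[
\psi(r)=\lmin\Bigl(\sym\int_0^\infty\e^{-ru}C(u)\,du\Bigr)
\]
is continuous on $[0,\infty)$. It is positive by Lemma~\ref{lem:basic}(i) and $\psi(0)=\delta_\star>0$. Also $r\psi(r)\to\lambda_n$ as $r\to\infty$. Thus $\psi(r)\ge c/(1+r)$ for some $c\in(0,\lambda_n]$, and
\[
\sigma(\mu)=\frac{\psi(\mu/\delta)}{\delta}\ge\frac c{\mu+\delta}.
\]
The lower bound also holds for $\delta=0$, where $\sigma(\mu)=\lambda_n/\mu$. So $\sigma\ge2$ whenever $\mu,\delta\le c/4$. Lemma~\ref{lem:persist} applies along every sequence $\delta\to0$. This proves the existence of $\delta_0$ and part (i).

For (ii), work in the basis $(v_j)$, so that $C(0)$ is diagonal. Since $C$ is bounded and right differentiable at zero, $\norm{C(u)-C(0)}\le ku$ for a constant $k$ and all $u\ge0$. Dominated convergence gives, uniformly on compact sets,
\[
Q=M^{-1}WC(0)+\delta M^{-2}WB+o(\delta).
\]
In particular $G_\delta-G_0=O(\delta)$. By Lemma~\ref{lem:persist}, the wave has $W^\star=[\Lambda_m\ \ 0]+\Delta$ with $\Delta=O(\delta)$, a diagonal matrix $M^\star=\Lambda_m+O(\delta)$, and $\Omega=O(\delta)$.

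Multiply the equation $\Omega W^\star=Q-W^\star$ on the left by $M^\star$. For distinct $i,j\le m$, its $(i,j)$ entry is
\begin{equation}\label{eq:ij}
\lambda_i\lambda_j\Omega_{ij}=(\lambda_j-\lambda_i)\Delta_{ij}+\delta B_{ij}+o(\delta).
\end{equation}
On the wave, identity~\eqref{eq:balance} becomes $\Omega(S-\tau N)-(S-\tau N)\Omega=2(N-S)$. Its $(i,j)$ entry is
\begin{equation}\label{eq:ij2}
(1-\tau)(\lambda_j^2-\lambda_i^2)\Omega_{ij}=-2(\lambda_j\Delta_{ij}+\lambda_i\Delta_{ji})+O(\delta^2).
\end{equation}
Multiply~\eqref{eq:ij} by $\lambda_j$, and subtract $\lambda_i$ times the same equation with $i$ and $j$ exchanged:
\[
\lambda_i\lambda_j(\lambda_i+\lambda_j)\Omega_{ij}=(\lambda_j-\lambda_i)(\lambda_j\Delta_{ij}+\lambda_i\Delta_{ji})+\delta(\lambda_jB_{ij}-\lambda_iB_{ji})+o(\delta).
\]
Eliminating $\lambda_j\Delta_{ij}+\lambda_i\Delta_{ji}$ with~\eqref{eq:ij2} yields~\eqref{eq:Omega}. The diagonal entries vanish by skew-symmetry.
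\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}

\begin{proof}
For (i), apply Lemma~\ref{lem:persist} to the constant sequence $G_k=G_0$, with a reference system of type (a). Here $\epsilon_k=0$, so $z^\star=z^0$ and $\Omega=0$.

For (ii), the field for $Ax$ converges to $G_0$ in $C^1$ on compact sets as $A\to I_n$. Moreover, $\sym(A\Gamma(\mu)A^\top)\succeq\lmin(AA^\top)\sigma(\mu)I_n$. The constants of Lemma~\ref{lem:absorb} are therefore uniform near $I_n$, and Lemma~\ref{lem:persist} applies along every sequence $A\to I_n$. The last assertion follows from Theorem~\ref{thm:no}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}

\begin{proof}
Apply Lemma~\ref{lem:track} with $\cA=\Om\cdot z^\star$, and let $U(s)\cdot z^\star$ be a point of $\cA$ nearest to $z(s)$. The flow is uniformly continuous near $\cA$ over bounded time intervals, and $\Phi_r(U\cdot z^\star)=U\e^{\Omega r}\cdot z^\star$. This proves the displayed limit and the convergence of invariant functions. If $\Omega\ne0$, choose $r>0$ with $\e^{\Omega r}\ne I_m$. Since $W^\star$ has full rank,
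\[
\norm{W(s+r)-W(s)}\to\norm{(\e^{\Omega r}-I_m)W^\star}>0,
\]
so $W$ does not converge.
\end{proof}

\end{document}
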